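# Optimal evaluation complexity of local Pareto fronts in mixed integer constrained multiobjective nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study black-box problems with $q$ Lipschitz objectives, nonlinear constraints, $n$ continuous variables and integer variables that take $N$ joint values. Liuzzi and Lucidi gave a method whose limit points, along suitable subsequences, are stationary when a penalty parameter is below an unknown threshold. We propose a method that finds its own penalty parameter. Under a weaker constraint qualification, all its limit points are local Pareto optima. We then determine the cost of approximating a whole local Pareto front to accuracy $\tau$. For $n\ge q\ge2$ and $N\ge\tau^{-n}$, the optimal number of evaluations has order $N\tau^{-q+(q+1)/(n+2)}$ for randomized methods and $N\tau^{-q+q/(n+1)}$ for deterministic ones. Matching upper and lower bounds are also proved for one local Pareto optimum and, when $N$ is large, for one approximately stationary point.

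**AMS** 90C29, 90C11, 90C56, 90C60, 49J52

## 1 Introduction

A design problem whose criteria are computed by a simulator usually offers no derivatives, and some of its decisions are often indivisible. The designer wants a list of designs that displays the trade-offs between the criteria. The cost of that list is the number of simulations.

This paper aims to determine that cost for the problem

$$
\begin{array}{ll}
\min & F(x)=(f_1(x),\dots,f_q(x))^\top\\
\text{s.t.} & g_j(x)\le0,\quad j=1,\dots,m,\\
& x=(u,z)\in X=[0,1]^n\times Y.
\end{array}\tag{1}
$$

Here $Y$ is the set of integer points of a bounded box, $N=|Y|$, and the continuous variables have been rescaled to the unit cube. One evaluation returns all objective and constraint values at a point of $X$.

For continuous variables, list-based methods include Direct Multisearch [6], DFMO [15] and DMulti-MADS [3]. Mixed integer nonsmooth problems with one objective are treated in [8]. The closest work is that of Liuzzi and Lucidi [13], who introduced DFMOINT for problem (1). Their main result [13, Section 4.1] states that limit points of linked sequences, taken along the iterations that reduce the discrete tolerance, are stationary. It requires an extended Mangasarian–Fromovitz condition (EMFCQ), a suitable fixed penalty parameter, and directions that are dense along the convergent subsequence. It gives no rate.

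Complexity bounds for list-based derivative-free methods are known for smooth continuous problems [5, 14]. For one nonsmooth objective, bounds for Goldstein stationarity are given in [9, 12, 17]. Getting close to a point with a small subgradient has a cost exponential in the dimension [11]. Mixed integer lower bounds are known in the convex case [10]. We know of no published matching bounds for (1).

We improve the result of [13] in three respects.

- **Hypotheses.** No density condition or penalty threshold has to be supplied, and EMFCQ is weakened.
- **Conclusion.** Every limit point of every selection from the lists is a local Pareto optimum as well as stationary (Theorem 4.1).
- **Cost.** The method attains the following numbers of evaluations (Theorem 4.2). Each is optimal up to a constant factor in the stated range (Theorem 5.1).

| Target | Randomized | Deterministic | Range |
|---|---|---|---|
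| $\tau$-local Pareto front | $N\tau^{-q+\frac{q+1}{n+2}}$ | $N\tau^{-q+\frac q{n+1}}$ | $n\ge q\ge2$, $N\ge\tau^{-n}$ |
| $\tau$-local Pareto optimum | $\tau^{-n}+N\tau^{-\frac n{n+2}}$ | $N^{\frac1{n+1}}\tau^{-n}+N\tau^{-\frac n{n+1}}$ | $n\ge2$, all $N$ |
| $(\delta,\epsilon)$-stationary point | $N\epsilon^{-1}\ln(1/\delta)$ | not determined here | $n\ge3$, $N\ge(\delta\epsilon)^{-n-1}$, $\exp(-\epsilon^{-1/8})\le\delta\le\epsilon$ |

The table is the main contribution, since asymptotic guarantees alone can be obtained by enumerating grids, at cost $N\tau^{-n}$. The usual sufficient decrease argument allows $\tau^{-q}$, $\tau^{-1}$ and $(\delta\epsilon)^{-1}$ scans of the discrete neighborhood for the three targets. None of these counts is optimal. The condition $N\ge\tau^{-n}$ holds as soon as there are $n\log_2(1/\tau)$ binary variables.

Several tools are borrowed. Random and grid warm starts are due to Aldous [2] and Vavasis [22]. We also use Lipschitz branch and bound [19], Ekeland's perturbation argument [7], augmented Chebyshev functions [20] and the exact penalty of [13, 15]. The lower bounds build on the adversary and random path techniques developed for local search on graphs [1, 16, 21].

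### 1.1 Notations and preliminary material

Throughout, $\|\cdot\|$ is the maximum norm, $t^+=\max\{0,t\}$ and $\mathbf 1$ is a vector of ones. The vector inequalities $\leqq$ and $<$ are componentwise. A point $y$ *dominates* $x$ if $F(y)\leqq F(x)$ and $F(y)\ne F(x)$. The constraint violation is $v(x)=\sum_jg_j(x)^+$.

**Assumption 1.** For some $\Lambda\ge1$, all $f_i$ and $g_j$ are $\Lambda$-Lipschitz in $u\in\mathbb R^n$, and $|f_i|\le\Lambda$ on $X$.

This assumption is always in force. For $x=(u,z)$, define the two *sections*

$$X^c(x)=[0,1]^n\times\{z\},\qquad X^z(x)=\{u\}\times Y.$$

We call $z$ the *label* of $x$. As in [13], $\mathcal B^c(x;\rho)$ consists of the points of $X^c(x)$ within distance $\rho$ of $x$. The set $\mathcal B^z(x)$ consists of the points $(u,z')\in X$ for which $z'-z$ is primitive, that is, its entries have greatest common divisor 1. The Clarke subdifferential in $u$ is $\partial_c$, and $D^c(x)$ is the cone of feasible directions of $[0,1]^n$ at $u$.

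**Definition 1.1** ([13]). A feasible $x$ is a *local Pareto optimum* if, for some $\rho>0$, no feasible point of $\mathcal B^c(x;\rho)\cup\mathcal B^z(x)$ dominates it.

For the approximate notions we fix $\rho\in(0,1]$. We call $x$ *discretely optimal* if no $y\in\mathcal B^z(x)$ with $v(y)\le v(x)$ dominates it.

**Definition 1.2.** A discretely optimal $x$ with $v(x)\le\tau$ is a *$\tau$-local Pareto optimum* if no $y\in\mathcal B^c(x;\rho)$ with $v(y)\le v(x)$ satisfies $F(y)<F(x)-\tau\mathbf 1$.

**Definition 1.3.** A point $x'$ *covers* $y$ if $F(x')\leqq F(y)+\tau\mathbf 1$. A nonempty finite set $L$ of $\tau$-local Pareto optima is a *$\tau$-local Pareto front* if, for each $x\in L$, every feasible point of $\mathcal B^c(x;\rho)\cup\mathcal B^z(x)$ is covered by a member of $L$.

Thus a front is a list to which local exploration can add nothing significant. It is an approximate counterpart of the Pareto local optimum sets of [18].

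**Definition 1.4.** A discretely optimal $x$ with $v(x)\le\delta\epsilon$ is *$(\delta,\epsilon)$-stationary* if there are $x'\in\mathcal B^c(x;\delta)$, nonnegative multipliers $\alpha_i,\lambda_j$ and

$$\xi\in\sum_i\alpha_i\partial_cf_i(x')+\sum_j\lambda_j\partial_cg_j(x')$$

such that $\sum_i\alpha_i=1$, $\lambda_j=0$ whenever $g_j(x')<0$, and $\xi^\top d\ge-\epsilon\|d\|$ for all $d\in D^c(x')$.

The case $\delta=\epsilon=0$ is the stationarity of [13]. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n,q,m,\Lambda,\rho$ and on the constant $c$ of Assumption 2 below. They do not depend on $N$ or on the tolerances.

## 2 The bound constrained case

Consider $K$ scalar functions $\varphi_w$, $w\in W$, that are 1-Lipschitz in $u$ and are all computed by one evaluation. Let $h\le1$ be a power of $1/2$, and put

$$G=\{0,h,\dots,1-h\}^n\times Y,\qquad M=h^{-n}.$$

The procedures evaluate only points of $G$. The first one takes $\epsilon\in[0,1]$, a level $\theta$, and a point $x=(u,z)\in G$ with $\varphi(x)\le\theta$.

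> **Descent**$(\varphi,x,\theta,\epsilon)$. Repeat the following two phases.
>
> **Phase 1 (discrete variables).** If this call has stored a pair $(\bar u,\bar Y)$ and $\|u-\bar u\|\le\theta-\varphi(x)$, evaluate $\{u\}\times\bar Y$. Otherwise make a *sweep*: evaluate all of $X^z(x)$, and store $\bar u=u$ and $\bar Y=\{z':\varphi(u,z')<\theta\}$. Replace $x$ by a best point among $x$ and those just evaluated.
>
> **Phase 2 (continuous variables).** On $X^c(x)$ put $\psi(y)=\varphi(y)+\epsilon\|y-x\|$, and examine the unit cube. To examine a cube of side $s$, evaluate its lowest vertex $a$. If $s>h$ and $\psi(a)\le\varphi(x)+2s$, split the cube into $2^n$ equal cubes and examine them. No point is evaluated twice.
>
> Let $y$ minimize $\psi$ among $x$ and the evaluated vertices. If $\psi(y)\ge\varphi(x)-h$, return $x$. Otherwise set $x=y$.

> **Search**$(\{\varphi_w\},\epsilon)$.
>
> 1. Evaluate a nonempty sample of $S$ points of $G$. Let $\theta_w$ be the least value of $\varphi_w$ on the sample.
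> 2. For each $w$, obtain $x_w$ by Descent with level $\theta_w$, started at a sample point that attains $\theta_w$.
> 3. *Closure (optional, and only for $\epsilon=0$).* While some $w,w'\in W$ and some grid point $y\in X^c(x_{w'})\cup X^z(x_{w'})$ satisfy $\varphi_w(y)<\varphi_w(x_w)-h$, set $x_w=\text{Descent}(\varphi_w,y,\theta_w,0)$.

For closure, the grid points in the two sections of each output of Descent are evaluated once.

**Proposition 2.1.** Search terminates, and for every $w$,

$$
\begin{aligned}
\varphi_w(x_w)&\le\varphi_w(y)&&\text{for } y\in X^z(x_w),\\
\varphi_w(x_w)&\le\varphi_w(y)+\epsilon\|y-x_w\|+3h&&\text{for } y\in X^c(x_w).
\end{aligned}
$$

With closure, $\varphi_w(x_w)\le\varphi_w(y)+3h$ also holds on both sections of every $x_{w'}$.

**Proof.** Each move in Phase 2 and each restart lowers one $\varphi_w$ by more than $h$, so Search terminates.

If Phase 1 makes no sweep, every $z'\notin\bar Y$ satisfies

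$$\varphi(u,z')\ge\theta-\|u-\bar u\|\ge\varphi(x).$$

Hence Phase 1 always minimizes $\varphi$ on $X^z(x)$.

Since $\psi$ is 2-Lipschitz, Phase 2 reaches every grid point with $\psi\le\varphi(x)=\psi(x)$. It therefore minimizes $\psi$ on the grid. Every point of $X^c(x)$ is within $h$ of a grid point, so the two stopping tests give the remaining inequalities. $\square$

Fix $w$ and drop it from the notation. Let $x^0,\dots,x^T$ be the points at which Phase 2 is entered, over all calls for this $w$. Then

$$\varphi(x^0)\le\theta,\qquad\varphi(x^{t+1})<\varphi(x^t)-h.\tag{2}$$

Because $x^0$ minimizes $\varphi$ on $X^z(x^0)$, we have $\varphi\ge\varphi(x^0)-1$ on $X$. Consequently $T+1\le1/h$.

Let $V$ be the number of points of $G$ with $\varphi<\theta$, and let $V_t$ be the number of these in $X^c(x^t)$.

**Lemma 2.2.** For an independent uniform sample, $\mathbb EV\le NM/S$. If $\epsilon=0$, then for any sample

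$$\sum_tV_t\le2V,\qquad T\le2V^{1/(n+1)}.$$

**Proof.** Order $G$ by value. If $V\ge i$, the sample misses the first $i$ points. Thus

$$\mathbb EV\le\sum_{i=1}^{NM}\Big(1-\frac i{NM}\Big)^S\le\frac{NM}S.$$

Let $\epsilon=0$, and let $\beta$ be the grid minimum of $\varphi$ on $X^c(x^t)$. If Phase 2 moves, then $\varphi(x^{t+1})\le\beta$. If it returns and a restart follows, then $\varphi(x^{t+1})<\varphi(x^t)-h\le\beta$. In both cases $x^{t+2},x^{t+3},\dots$ have values below $\beta$. Each label therefore occurs at most twice, and $\sum_tV_t\le2V$.

For $1\le t\le T$, at least $t^n$ grid points of $X^c(x^t)$ lie within $th$ of $x^t$. By (2), all of them have $\varphi<\theta$. Hence $T^{n+1}/(n+1)\le2V$, and we conclude by $2(n+1)\le2^{n+1}$. $\square$

**Proposition 2.3.** With suitable samples, Search has the following costs. The bound in (b) is deterministic and the others hold in expectation.

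- (a) For $\epsilon=0$ and $K\le M$: $O\big((N+M)K(M/K)^{1/(n+2)}\big)$.
- (b) For $\epsilon=0$ and $K\le\min\{N,M\}$: $O\big((N+M)K(\min\{N,M\}/K)^{1/(n+1)}\big)$.
- (c) For $\epsilon=0$, $K=1$ and $n\ge2$, without closure: $O(M+NM^{1/(n+2)})$.
- (d) For $\epsilon>0$ and $K=1$: at most $2N+2N\epsilon^{-1}\ln(1+\epsilon/h)+2M/h$.

**Proof.** Including closure, the cost is at most $S+2(N+M)\sum_w(T_w+1)$.

*Point (a).* Take $S=\lceil NK(M/K)^{1/(n+2)}\rceil$ uniform points. Lemma 2.2 and Jensen's inequality give $\mathbb ET_w\le2(M/K)^{1/(n+2)}$.

*Point (b).* Let $r$ be the largest power of 2 not exceeding $(\min\{N,M\}/K)^{1/(n+1)}$. Sample the subgrid of spacing $rh$, with all labels. Then $S=NMr^{-n}=O((N+M)Kr)$. Moreover $\theta_w\le\min_X\varphi_w+rh$, so $T_w\le r$ by (2).

*Point (c).* Sample as in (a). Then $\mathbb EV\le M$, and the sample and Phase 1 have expected cost $O(NM^{1/(n+2)})$. Phase 2 costs at most $M$ at $x^0$.

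At $x^t$, $t\ge1$, a split cube of side $s$ has $\varphi<\theta-th+3s$ throughout. If $3s\le th$, there are therefore at most $V_t(h/s)^n$ split cubes of that side. Otherwise there are at most $s^{-n}$. Summing over the dyadic values of $s$ gives at most $2V_t+2(3/t)^nM$ split cubes. Since $\sum_tt^{-n}<\infty$, Phase 2 costs $O(T+V+M)$ in total.

*Point (d).* Take $S=N$ uniform points, so that $\mathbb EV\le M$. Since $|\bar Y|\le V$, all work other than the sample and the sweeps costs at most $(M+V)/h$.

Let the sweeps occur at $\bar u_0,\dots,\bar u_r$. Let $d_j\ge0$ be the value of $\theta-\varphi(x)$ after the Phase 1 containing sweep $j$, and let $d'$ be its value just before sweep $j+1$. The tests in the two phases give

$$\|\bar u_{j+1}-\bar u_j\|>d',\qquad d'\ge d_j+h+\epsilon\|\bar u_{j+1}-\bar u_j\|.$$

Thus $d_{j+1}\ge(1+\epsilon)d_j+h$, and

$$1\ge d_r-d_0\ge h\,\frac{(1+\epsilon)^r-1}\epsilon.$$

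It follows that $r\le2\epsilon^{-1}\ln(1+\epsilon/h)$. $\square$

## 3 The penalty approach

For $w\in\mathbb R^q$, $\sigma\in(0,1]$ and $\mu\ge1$, let

$$P_w(x)=\max_i\{f_i(x)-w_i\}+\sigma\sum_if_i(x)+\mu v(x).$$

**Assumption 2.** There is $c>0$ such that each $x\in X$ satisfies one of the following:

- (i) some feasible $y\in X^c(x)$ has $c\|y-x\|\le v(x)$;
- (ii) some $y\in X^c(x)\cup X^z(x)$ has $v(y)\le v(x)-c$.

The EMFCQ of [13] concerns each $\bar x\in X$ outside the interior, relative to $X$, of the feasible set. It requires either a point of $\mathcal B^z(\bar x)$ with smaller violation, or a direction $s\in D^c(\bar x)$ such that $\xi^\top s<0$ whenever $g_j(\bar x)\ge0$ and $\xi\in\partial_cg_j(\bar x)$.

**Proposition 3.1.** EMFCQ implies Assumption 2. The converse is false.

**Proof.** By compactness, it suffices to find a constant near each $\bar x$. Near an interior feasible point, (i) holds with $y=x$. At an infeasible point, either alternative of EMFCQ gives a point of smaller violation in one of the sections. Then (ii) holds nearby by continuity.

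At any other $\bar x$ we have $v(\bar x)=0$, so a direction $s$ exists. Normalize it to $\|s\|=1$. For some $\gamma>0$, all $x\in X$ near $\bar x$ and all small $t\ge0$, the constraints active at $\bar x$ satisfy $g_j(x+ts)\le g_j(x)-\gamma t$. The other constraints stay negative, and $x+ts\in X$. Taking $t=v(x)/\gamma$ gives (i).

Finally, the constraint $u_1\le z_1$ with $z_1\in\{0,1\}$ satisfies (i) with $c=1$. It violates EMFCQ at $u_1=z_1=0$. $\square$

Call $x$ an *$(\epsilon,\eta)$-minimizer* of $P_w$ if it minimizes $P_w$ on $X^z(x)$ and

$$P_w(x)\le P_w(y)+\epsilon\|y-x\|+\eta\qquad\text{for all }y\in X^c(x).$$

Whatever $w$ is, $P_w(y)-P_w(x)$ is at most

$$E(x,y)=\max_i\{f_i(y)-f_i(x)\}+\sigma\sum_i\big(f_i(y)-f_i(x)\big)+\mu\big(v(y)-v(x)\big).$$

An $(\epsilon,\eta)$-minimizer therefore satisfies

$$E(x,y)\ge0\ \text{ on }X^z(x),\qquad E(x,y)\ge-\epsilon\|y-x\|-\eta\ \text{ on }X^c(x).\tag{3}$$

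**Proposition 3.2.** Let Assumption 2 hold, and put $\Lambda'=(1+q)\Lambda$ and $\mu^\star=1+2(\Lambda'+1)/c$. If $\mu\ge\mu^\star$ and $\epsilon,\eta\le1$, every $(\epsilon,\eta)$-minimizer has $v(x)\le\eta$.

**Proof.** Alternative (ii) would give $E(x,y)\le2\Lambda'-\mu c<-2$, contrary to (3). So (i) holds, and (3) yields

$$\mu v(x)\le(\Lambda'+1)\|y-x\|+\eta\le(\Lambda'+1)v(x)/c+\eta.\qquad\square$$

**Proposition 3.3.** Let $x$ be an $(\epsilon,\eta)$-minimizer with $v(x)\le\eta$.

- (a) If $\epsilon=0$, then $x$ is an $\eta$-local Pareto optimum.
- (b) If $\eta=\delta\epsilon$, then $x$ is $(\delta,2\epsilon)$-stationary, with all $\alpha_i>0$.

**Proof.** If $y$ dominates $x$ and $v(y)\le v(x)$, then $E(x,y)<0$ because $\sigma>0$. If moreover $F(y)<F(x)-\eta\mathbf 1$, then $E(x,y)<-\eta$. Hence (3) gives discrete optimality and (a).

For (b), take $x'=x$ if $\epsilon=0$. Otherwise let $x'$ minimize $P_w+2\epsilon\|\cdot-x\|$ on $X^c(x)$. Then

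$$P_w(x')+2\epsilon\|x'-x\|\le P_w(x)\le P_w(x')+\epsilon\|x'-x\|+\delta\epsilon,$$

so $\|x'-x\|\le\delta$. In both cases $x'$ minimizes, over the cube, the sum of $P_w$ and a $2\epsilon$-Lipschitz function.

Clarke's necessary condition gives $\xi\in\partial_cP_w(x')$ with $\xi^\top d\ge-2\epsilon\|d\|$ on $D^c(x')$. By the sum and maximum rules [4, Sections 2.3–2.4],

$$\xi\in\sum_i(\beta_i+\sigma)\partial_cf_i(x')+\sum_j\lambda_j\partial_cg_j(x').$$

Here $\beta$ lies in the unit simplex, $\lambda_j\in[0,\mu]$, and $\lambda_j=0$ if $g_j(x')<0$. Division by $1+q\sigma$ completes the proof. $\square$

## 4 The algorithm

> **Algorithm LPF (local Pareto front).**
>
> **Data:** $\eta_k,\sigma_k\in(0,1]$, $\epsilon_k\in[0,1]$, nonempty finite sets $W_k\subset\mathbb R^q$, and $\mu_0=1$.
>
> **For** $k=0,1,\dots$
>
> 1. Put $\Lambda_k=(1+q+m\mu_k)\Lambda$. Let $h$ be the largest power of $1/2$ with $3h\Lambda_k\le\eta_k$.
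> 2. With $\sigma=\sigma_k$ and $\mu=\mu_k$, run Search$(\{P_w/\Lambda_k\}_{w\in W_k},\epsilon_k/\Lambda_k)$ on a new sample. Set $L_k=\{x_w:w\in W_k\}$.
> 3. If $v(x)>\eta_k$ for some $x\in L_k$, set $\mu_{k+1}=2\mu_k$. Otherwise set $\mu_{k+1}=\mu_k$.

By Proposition 2.1, each $x_w$ is an $(\epsilon_k,\eta_k)$-minimizer of $P_w$. The *front setting* uses closure together with

$$\epsilon_k=0,\qquad\sigma_k=\eta_k,\qquad W_k=\{w\in\eta_k\mathbb Z^q:\ w_q=0,\ \|w\|\le2\Lambda+1\}.$$

In this setting, let $y$ lie in a section of a member of $L_k$. Choose $w\in W_k$ with $|f_i(y)-f_q(y)-w_i|\le\eta_k/2$ for all $i$. Closure gives $P_w(x_w)\le P_w(y)+\eta_k$. The terms multiplied by $\sigma_k$ differ by at most $2q\Lambda\eta_k$, so

$$F(x_w)\leqq F(y)+\big((2+2q\Lambda)\eta_k+\mu_kv(y)\big)\mathbf 1.\tag{4}$$

### 4.1 Convergence analysis

Let $L_\infty$ be the set of all limit points of sequences $x_k\in L_k$. It is nonempty because $X$ is compact.

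**Theorem 4.1.** Let Assumption 2 hold. For any samples, $\mu_k$ is doubled at most $\lceil\log_2\mu^\star\rceil$ times. If $\eta_k\to0$ and $\epsilon_k\to0$, every $\bar x\in L_\infty$ is feasible, and the following hold.

- (a) If $\sigma_k$ is constant, no feasible point of $X^c(\bar x)\cup X^z(\bar x)$ dominates $\bar x$. In particular, $\bar x$ is a local Pareto optimum. It is also stationary, with all $\alpha_i>0$.
- (b) In the front setting, let $y\in X^c(\bar x)\cup X^z(\bar x)$ be feasible. Then $F(y)\not<F(\bar x)$, and some $x'\in L_\infty$ satisfies $F(x')\leqq F(y)$.

**Proof.** Proposition 3.2 bounds the number of doublings. For large $k$, therefore, $\mu_k$ is constant and $v\le\eta_k$ on $L_k$. This gives feasibility.

Take a subsequence $x_k=(u_k,\bar z)\to\bar x$. Apply (3) to $y\in X^c(\bar x)$ and to the points $(u_k,z')$, $z'\in Y$. In the limit, $E(\bar x,y)\ge0$ on both sections of $\bar x$, with the limiting values of $\mu$ and $\sigma$.

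In case (a) we have $\sigma>0$, which excludes feasible dominating points. For $w=F(\bar x)$ we also have $E(\bar x,y)=P_w(y)-P_w(\bar x)$. Thus $\bar x$ is a $(0,0)$-minimizer, and Proposition 3.3(b) applies.

In case (b) we have $\sigma=0$, which still excludes $F(y)<F(\bar x)$. Apply (4) to $y$, or to $(u_k,z')$ if $y=(\bar u,z')$. Any limit point $x'$ of the resulting points $x_w$ satisfies $F(x')\leqq F(y)$. $\square$

Convergence does not require knowledge of $\Lambda$. The procedures terminate with any estimate of it, and estimates tending to infinity are eventually valid. With such estimates there are still finitely many doublings, and (a) and (b) follow as above.

### 4.2 Complexity analysis

**Theorem 4.2.** Let Assumption 2 hold, let $\Lambda$ be known, and let $\tau$ be small enough. Run LPF with constant data until the first iteration that does not double $\mu_k$. With suitable data and samples it returns the following.

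- (a) For $n\ge q$, a $\tau$-local Pareto front, with expected cost
$$O\big((N+\tau^{-n})\,\tau^{-q+(q+1)/(n+2)}\big).$$
If $N\ge\tau^{-n}$, a deterministic sample gives cost $O(N\tau^{-q+q/(n+1)})$.
- (b) For $n\ge2$, a $\tau$-local Pareto optimum, with expected cost $O(\tau^{-n}+N\tau^{-n/(n+2)})$ or deterministic cost $O(N^{1/(n+1)}\tau^{-n}+N\tau^{-n/(n+1)})$.
- (c) For $\delta,\epsilon\in(0,1]$, a $(\delta,\epsilon)$-stationary point, with expected cost
$$O\big(N\epsilon^{-1}\ln(2/\delta)+(\delta\epsilon)^{-n-1}\big).$$

The output is correct for every realization of the samples.

**Proof.** There are $O(1)$ iterations, all with $\mu_k<2\mu^\star$. Hence $h$ has the order of $\eta$, and it suffices to bound one call of Search. At termination, $v\le\eta$ on the list.

For (a), use the front setting with $\eta=\tau/(2+2q\Lambda)$. Proposition 3.3(a) and (4) show that the list is a front. Here $K$ has order $\tau^{1-q}$ and $M$ has order $\tau^{-n}$, so Proposition 2.3(a) and (b) give the costs.

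For (b), take $W=\{0\}$, $\sigma=1$, $\epsilon_k=0$ and $\eta=\tau$. Apply Propositions 3.3(a), 2.3(c) and 2.3(b).

For (c), take $W=\{0\}$, $\sigma=1$, $\epsilon_k=\epsilon/2$ and $\eta=\delta\epsilon/2$. Apply Propositions 3.3(b) and 2.3(d), noting that $\epsilon_k/(\Lambda_kh)\le6/\delta$. $\square$

## 5 Lower bounds

A method chooses its evaluations in $X$ adaptively and returns only points that it has evaluated. A randomized method must succeed within its budget with probability at least $1/2$ on every instance. By Markov's inequality, Theorem 4.2 provides such methods.

**Theorem 5.1.** Let $Y=\{0,1\}^p$ and let the tolerances be small enough. In the ranges of the table in Section 1, each stated order is a lower bound for all methods of the corresponding class. This holds even without nonlinear constraints.

The rest of this section is the proof. All nonzero differences in $Y$ are primitive, so $\mathcal B^z(x)=X^z(x)\setminus\{x\}$. For the randomized bounds, it suffices to consider a deterministic method on a random instance.

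**Reduction to $\rho=1$.** Let $\Pi$ be the componentwise projection onto $[0,\rho/2]^n$. Given an instance $\hat F$, define

$$F(u,z)=\hat F(2\Pi u/\rho,z)+\|u-\Pi u\|\mathbf 1.$$

Moving $u$ towards $\Pi u$ lowers all objectives at unit rate. For $\tau<\rho/2$, a $\tau$-local Pareto optimum therefore has $\|u-\Pi u\|\le\tau$, and its continuous neighborhood contains the small cube. The map $u\mapsto2\Pi u/\rho$ thus sends $\tau$-local optima and fronts of $F$ to $2\tau$-local ones of $\hat F$ with radius 1.

Scaling the objectives by a constant only changes $\tau$ by a constant factor. For the first two targets we may therefore take $\rho=1$ and $\Lambda=O(1)$.

**Two auxiliary results.** The first lemma is used for randomized methods and the second for deterministic ones.

**Lemma 5.2.** Let $F$ be a random instance, $R\subseteq X$ a fixed set, and $\mathcal A_0\subseteq\dots\subseteq\mathcal A_T$ a filtration. Let the sets $U_t\subseteq R$ and the functions $F_t$ be $\mathcal A_t$-measurable. Suppose that $F=F_r$ outside $U_{r+1}\cup\dots\cup U_T$, and that

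$$\mathbb P(x\in U_t\mid\mathcal A_r)\le\pi_{t-r}\qquad(x\in X,\ 0\le r<t\le T).$$

Let $B$ be a positive integer with $8B\sum_{j=1}^Tj\pi_j\le1$. Then a deterministic method reaches $U_T$ within its first $BT/2$ evaluations in $R$ with probability at most $1/4$.

**Proof.** Run a counter from $0$ to $T$. While it equals $r$, an evaluation in some $U_t$ with $t>r$ makes it *jump* to the largest such $t$. If $B$ evaluations in $R$ pass without a jump, it increases by one.

Until the counter exceeds $r$, all answers agree with $F_r$. Simulate the method on $F_r$, driving the counter by $U_1,\dots,U_r$, and record the first $B$ evaluations in $R$ after the counter reaches $r$. This record is $\mathcal A_r$-measurable. It contains every evaluation in $R$ that the true run makes with counter $r$.

The expected length of a jump from $r$ is therefore at most $B\sum_jj\pi_j\le1/8$. With probability at least $3/4$, the jumps total less than $T/2$. Reaching $T$ then takes more than $T/2$ unit increases, each costing $B$ evaluations in $R$. $\square$

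Given $H>0$, call $u$ *crowded* if more than $N/4$ evaluations have continuous part within $H$ of $u$. Call a label *heavy* if it has been evaluated more than $(2H)^{-n}/4$ times.

**Lemma 5.3.** After at most $N(2H)^{-n}/16$ evaluations, the crowded points have volume at most $1/4$, and at most $N/4$ labels are heavy. For a label that is not heavy, the points within $H$ of its evaluations have volume at most $1/4$.

**Proof.** Each ball of radius $H$ has volume $(2H)^n$. The first two claims follow from Markov's inequality and the third from the union bound. $\square$

**One local Pareto optimum.** Take $f_1=\dots=f_q=-\Delta$, where $\Delta\ge0$ is called the *depth*. A solution maximizes $\Delta$ on $X^z(x)$ and is within $\tau$ of its maximum on $X^c(x)$. Put $d_t=4\tau(t+1)$.

*Randomized methods.* First take $\Delta=(2\tau-\|u-y\|)^+$ with $y$ uniform. Then $Q$ evaluations find a positive depth with probability at most $Q(4\tau)^n$. This gives $\Omega(\tau^{-n})$, which suffices when $N\le1/\tau$.

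For $N>1/\tau$, let $T=\lfloor\tau^{-n/(n+2)}\rfloor$. Fix $z_0$, draw distinct further labels $z_1,\dots,z_T$ uniformly, and draw independent uniform points $y_1,\dots,y_{T+1}$. Define

$$
\begin{aligned}
\Delta(u,z_0)&=\max\{d_0,\ d_0+2\tau-\|u-y_1\|\},\\
\Delta(u,z_t)&=\max\{0,\ d_t-\|u-y_t\|,\ d_t+2\tau-\|u-y_{t+1}\|\}\quad(t\ge1).
\end{aligned}
$$

All other labels have depth zero. A solution has some label $z_t$ and lies within $\tau$ of $y_{t+1}$. If $t<T$, the label $z_{t+1}$ is deeper there. So all solutions lie in $U_T$, where $U_t$ is the set of points with label $z_t$ and positive depth.

Let $\mathcal A_t$ be generated by $z_1,\dots,z_t$ and $y_1,\dots,y_{t+1}$. Here and below, $F_t$ is obtained by treating the labels of index above $t$ like undrawn labels. Lemma 5.2 applies with $R=X$, $\pi_1=2/N$ and $\pi_j=O((T\tau)^n/N)$ for $j\ge2$. Since $T^{n+2}\tau^n\le1$, we can take $B=\Omega(N)$. The cost is $\Omega(NT)$.

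*Deterministic methods.* A method that sees only zeros must evaluate every label, so the cost is $\Omega(N+\tau^{-n})$. Let

$$T=\lfloor\gamma\min\{N,\tau^{-n}\}^{1/(n+1)}\rfloor,\quad H=d_{T+1},\quad B_1=\lfloor(4\tau)^{-n}/4\rfloor,\quad B_2=\lfloor N/8\rfloor.$$

The case $T=0$ is already covered. For a small constant $\gamma$ and $T\ge1$, we have $T+1<N/4$, and Lemma 5.3 applies to $T(B_1+B_2)$ evaluations.

An adversary answers zero on labels that it has not selected, and selects $z_0$ at the outset. Let $E_t$ be the set of points $u$ at which $z_t$ was evaluated before its selection. Put $\Delta_t(u)=\min\{d_t,\operatorname{dist}(u,E_t)\}$, so that $\Delta_0\equiv d_0$. Round $t=0,\dots,T-1$ has two parts.

1. For $B_1$ evaluations, answer $\Delta_t$ on the label $z_t$. Then choose an uncrowded $y$ farther than $H$ from $E_t$ and farther than $2\tau$ from these $B_1$ points. The excluded volume is at most $3/4$. Fix
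$$\Delta(u,z_t)=\max\{\Delta_t(u),\ d_t+2\tau-\|u-y\|\}.$$
This agrees with the earlier answers, because $\operatorname{dist}(u,E_t)\ge H-\|u-y\|$.
2. After $B_2$ more evaluations, select a new label $z_{t+1}$ that is not heavy and has never been evaluated within $H$ of $y$. At most $5N/8+T+1<N$ labels are excluded.

Finally set $\Delta(\cdot,z_T)=\Delta_T$. A solution with label $z_t$, $t<T$, would lie within $\tau$ of the point $y$ of round $t$. There

$$\Delta(u,z_{t+1})\ge\min\{d_{t+1},H-\|u-y\|\}>\Delta(u,z_t),$$

so there is no such solution. Every other evaluated point has depth zero and is dominated through $z_0$. Hence more than $T(B_1+B_2)$ evaluations are needed, which is the stated order.

**Local Pareto fronts.** Write $u=(a,b)$ with $a\in[0,1]^{q-1}$ and $b\in[0,1]^\nu$, where $\nu=n-q+1\ge1$. The vector $A(a)=q\,(a,-\sum_ia_i)$ has zero sum, so its largest entry is at least $\|a\|$. Give each label a type $\kappa(z)\in\{0,1,2\}$, with a single label $z_0$ of type 0. Set

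$$F(x)=A\big(a+3\kappa(z)e_1\big)-\Delta(x)\mathbf 1,\qquad0\le\Delta\le1.$$

If $x'$ covers $x$, then the two points have the same type and

$$\Delta(x')\ge\Delta(x)-\tau+\|a'-a\|.\tag{5}$$

Every point has label $z_0$ or has a neighbor with that label. Every front therefore contains a point with label $z_0$.

*Randomized methods.* Give each of the types 1 and 2 to at least $N/3$ labels. Let $T=\lfloor\tau^{-\nu/(n+2)}\rfloor$. In $[0,1]^{q-1}$, choose cubes of side $20T\tau$ at mutual distances above $20T\tau$. Their number $J$ can be taken of order $(T\tau)^{1-q}$.

For each cube $C$ and each $t=1,\dots,T$, draw uniformly:

- a point $a_t$ of the grid of spacing $10\tau$ in $C$, without replacement;
- a point $b_t\in[0,1]^\nu$, independently;
- labels $z_t$ of type 1 and $z_t'$ of type 2, without replacement over all cubes.

For small $\tau$ we have $JT\le N/12$, so each label has conditional probability at most $4/N$ in any draw. With $b_0=0$, define

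$$
\begin{aligned}
\Delta(u,z_0)&=(2\tau-\|b\|)^+,\\
\Delta(u,z_t)&=\big(3\tau t-\operatorname{dist}(u,C\times\{b_t\})\big)^+,\\
\Delta(u,z_t')&=\max\{0,\ 3\tau-\|u-(a_t,b_{t-1})\|,\ 5\tau-\|u-(a_t,b_t)\|\}.
\end{aligned}
$$

Other labels have depth zero. Thus $z_t$ carries a piece of front, and one hidden point of that piece leads through $z'_{t+1}$ to a better piece.

Fix $C$, and let $U_t$ be the set of points of positive depth with label $z_t$ or $z_t'$. By (5) and the separations, points of depth above $\tau$ obey two rules.

- A point with label $z_t$, $t\ge1$, can be covered only by a point of positive depth with a label $z_s$ of the same cube.
- A point with label $z_t'$ and $\|a-a_t\|\le\tau$ can be covered only by a point of positive depth with label $z_t'$.

We claim that every front $L$ meets $U_T$. Let $t$ be the largest index with $L\cap U_t\ne\emptyset$, or $0$ if there is none. Suppose that $t<T$.

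First, $L$ has a point with label $z_t$. This needs proof only when $t\ge1$ and $L$ has a point with label $z_t'$. Then $L$ must cover $((a_t,b_t),z_t')$. The covering point has depth at least $4\tau$, so it lies within $\tau$ of $(a_t,b_t)$. Its neighbor with label $z_t$ has depth at least $3\tau t-\tau$. A cover of that neighbor has depth above $3\tau(t-1)$, and so has label $z_t$ by the maximality of $t$.

It follows that $L$ covers $((a_{t+1},b_t),z_t)$. The covering point again has label $z_t$, and by (5) it lies within $\tau$ of $(a_{t+1},b_t)$. Its neighbor with label $z'_{t+1}$ has depth at least $2\tau$ and can be covered only from $U_{t+1}$. This contradiction proves the claim.

Apply Lemma 5.2 with $R=\{x:\operatorname{dist}(a,C)\le10T\tau\}$. Let $\mathcal A_r$ be generated by the draws for the other cubes and the draws for $C$ up to index $r$. For fixed $x$ and $t>r$, the conditional probability of $x\in U_t$ has two contributions.

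- Through $z_t$, it is $O((T\tau)^\nu/N)$, since $b_t$ must be within $3T\tau$ of $b$.
- Through $z_t'$, it is $O(T^{1-q}/N)$, since $a_t$ must be within $5\tau$ of $a$. For $t\ge r+2$ it is also $O(\tau^\nu/N)$, since $b_{t-1}$ and $b_t$ are both still uniform.

Using $T^{\nu+q+1}=T^{n+2}\le\tau^{-\nu}$, we obtain

$$\sum_jj\pi_j=O\Big(\frac{T^{1-q}+T^2(T\tau)^\nu}N\Big)=O\Big(\frac{T^{1-q}}N\Big).$$

So we can take $B=\Omega(NT^{q-1})$.

The $J$ regions $R$ are disjoint. With budget $JBT/8$, at least three quarters of them receive at most $BT/2$ evaluations. Success requires reaching $U_T$ in each of these. By Lemma 5.2 and Markov's inequality, this has probability at most $1/3$. Finally,

$$JBT=\Omega(N\tau^{1-q}T)=\Omega\big(N\tau^{-q+(q+1)/(n+2)}\big).$$

*Deterministic methods.* Give type 1 to all labels except $z_0$, and put

$$K=\lfloor(20\tau)^{1-q}/4\rfloor,\quad T=\lfloor\gamma\tau^{-qn/(n+1)}\rfloor,\quad d_t=10\tau(1+t/K),\quad H=d_{T+1}+3\tau.$$

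For small $\tau$ we have $TH^n=O(\gamma^{n+1})$ and $T\le\gamma N$. With $\gamma$ small, Lemma 5.3 therefore applies to $T\lfloor N/8\rfloor$ evaluations.

The adversary fixes any $y_1$, sets $\Delta(u,z_0)=(d_1-\|u-y_1\|)^+$, and answers zero on unselected labels. Write $y_t=(a_t,b_t)$. In round $t=1,\dots,T$, it lets $\lfloor N/8\rfloor$ evaluations pass and then chooses:

- a new label $z_t$ that is not heavy and has never been evaluated within $H$ of $y_t$;
- an uncrowded $y_{t+1}$, farther than $H$ from the evaluations of $z_t$, with $a_{t+1}$ farther than $10\tau$ from the last $K$ points $a_s$.

As before, fewer than $N$ labels and a volume of at most $3/4$ are excluded. Consistently with its answers, the adversary fixes

$$\Delta(u,z_t)=\max\{0,\ d_t+3\tau-\|u-y_t\|,\ d_{t+1}-\|u-y_{t+1}\|\}.$$

By construction,

$$d_t-d_s+\|a_t-a_s\|\ge10\tau\qquad(s<t).\tag{6}$$

Given a front $L$, let $t$ be the largest index such that $L$ has a point of positive depth with label $z_t$, or $0$ if there is none. Suppose that $t<T$.

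Consider a point within $\tau$ of $y_{t+1}$ and of depth at least $d_{t+1}$. It cannot be covered by a point whose depth is given by a cone centered at $y_s$ with $s\le t$. Otherwise (5) would give $d_{t+1}-d_s+\|a_{t+1}-a_s\|\le5\tau$, contrary to (6). Any cover in $L$ therefore has label $z_t$ and depth $d_{t+1}-\|u-y_{t+1}\|$.

Covering $(y_{t+1},z_t)$ thus forces a member of $L$ within $\tau$ of $y_{t+1}$. Its neighbor with label $z_{t+1}$ has depth at least $d_{t+1}+2\tau$, and so has no cover in $L$. Hence $t=T$. No point of positive depth with label $z_T$ has been evaluated, so the cost is $\Omega(NT)$.

**Stationary points.** Put

$$T=\Big\lfloor\frac{\ln(1/\delta)}{8\epsilon}\Big\rfloor,\qquad\ell_t=\delta(1+\epsilon)^t,\qquad\bar k=\lfloor\log_2(1/\epsilon)\rfloor.$$

For $k=0,\dots,\bar k$, draw independent uniform points of $[0,1]^n$ at the knots $0,2^k,2\cdot2^k,\dots$, and let $\omega^k_t$ be their linear interpolation. Define

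$$\omega_t=\sum_k2^{3k/4}\omega^k_t,\qquad y_t=\tfrac14\mathbf 1+\ell_t\omega_t.$$

Geometric sums give $\|\omega_t\|\le3\epsilon^{-3/4}$ and $\|\omega_{t+1}-\omega_t\|\le7$. Also $\ell_T\le\delta^{7/8}\le\epsilon^{7/8}$. For small $\epsilon$, therefore,

$$y_t\in[\tfrac14,\tfrac34]^n,\qquad\|y_{t+1}-y_t\|\le8\ell_{t+1},\qquad\epsilon\|y_t-y_0\|\le\ell_t.$$

Let $\psi_0(u)=2\epsilon\|u-y_0\|$ and, for $t\ge1$,

$$\psi_t(u)=-25(\ell_t-\delta)+\max\{2\epsilon\|u-y_t\|,\ \|u-y_t\|-12\ell_t\}.$$

Fix $z_0$ and draw distinct further labels $z_1,\dots,z_T$ uniformly. All objectives equal $\psi_0$ on $z_0$, $\min\{\psi_t,\psi_0+3\delta\}$ on $z_t$, and $\psi_0+3\delta$ on the other labels. Let

$$U_t=\{(u,z_t):\psi_t(u)<\psi_0(u)+3\delta\}.$$

We show that a $(\delta,\epsilon)$-stationary point $(u,z)$ lies in $U_T$. Discrete optimality gives $z=z_t$ for some $t$, and $\psi_t(u)\le\psi_0(u)$. The objective thus coincides with $\psi_t$ within distance $3\delta/2$ of $u$.

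Suppose that $d=y_t-u$ has $\|d\|>4\delta$, and let $u'$ be a point of the cube within $\delta$ of $u$. Then $d$ is a feasible direction at $u'$. Each $\xi\in\partial\psi_t(u')$ has the form $\beta e$, with $\beta\ge2\epsilon$, $\|e\|_1=1$ and $e^\top(u'-y_t)=\|u'-y_t\|$. Hence

$$\xi^\top d\le-2\epsilon(\|d\|-2\delta)<-\epsilon\|d\|,$$

contrary to stationarity. So $\|u-y_t\|\le4\delta$. If $t<T$, then $\|u-y_{t+1}\|\le12\ell_{t+1}$. For $\epsilon<1/24$ this gives

$$\psi_{t+1}(u)\le-25(\ell_{t+1}-\delta)+24\epsilon\ell_{t+1}<-25(\ell_t-\delta)\le\psi_t(u),$$

contrary to discrete optimality. Hence $t=T$.

It remains to estimate $\pi_j$. For a point of $U_t$ at distance $s$ from $y_t$,

$$s-37\ell_t\le\psi_t(u)<\psi_0(u)+3\delta\le s/2+5\ell_t,$$

so $s<84\ell_t$. The event $x\in U_t$ therefore confines $\omega_t$ to a fixed ball of radius 84.

Let $\mathcal A_r$ be generated by $z_1,\dots,z_r$ and, for each $k$, the draws at knots below $r+2^k$. For $j=t-r\ge2$, take $k=\min\{\bar k,\lfloor\log_2j\rfloor-1\}$. The draw at the level-$k$ knot nearest to $t$ is independent of $\mathcal A_r$ and has interpolation weight at least $1/2$. Given all other draws, $\omega_t$ is thus uniform on a cube of side at least $2^{3k/4}/2$. Using three coordinates, we can take

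$$\pi_j=O\big((j^{-9/4}+\epsilon^{9/4})/N\big),$$

and this bound is trivial for $j=1$.

Since $\ln(1/\delta)\le\epsilon^{-1/8}$, we have $T^2\epsilon^{9/4}\le1$, and so $\sum_jj\pi_j=O(1/N)$. Lemma 5.2 gives the cost $\Omega(NT)=\Omega(N\epsilon^{-1}\ln(1/\delta))$. This completes the proof of Theorem 5.1. $\square$

## 6 Conclusions

We have given a derivative-free method for (1) whose limit points are local Pareto optima. It needs no density condition and no prior penalty threshold, and its constraint qualification is weaker than EMFCQ.

Its evaluation counts are optimal in the ranges of the table, with the worst case attained on binary variables. For fronts and for single local optima, randomization strictly lowers the exponent of the term proportional to $N$.

The results concern a fixed number of continuous variables, and the term $\tau^{-n}$ is unavoidable. We have not determined the cost of a front for $N<\tau^{-n}$, or the deterministic cost of stationarity. We have not tested the method numerically.
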